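# Approximate Matrix Multiplication over Sliding Windows with Two Norm Ranges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In approximate matrix multiplication (AMM) over a sliding window of size $N$, the squared column norms of the two inputs lie in separate ranges $[1,R_X]$ and $[1,R_Y]$. The best known algorithms keep $O(\varepsilon^{-1}\log\max(R_X,R_Y))$ columns. We ask how the space depends on each range, and show that the correct number of columns is of order
$$K=\min\left\{N,\ \frac{\sqrt{L_XL_Y}}{\varepsilon},\ \frac{\min(L_X,L_Y)}{\varepsilon^2}\right\},\qquad L_X=1+\ln R_X,\quad L_Y=1+\ln R_Y .$$
In particular, if one input is normalized, then $O(\varepsilon^{-2})$ columns suffice however widely the norms of the other vary. Our algorithm is deterministic and needs neither range in advance. For columns of total dimension $m$, its amortized update time is $O(m/\varepsilon)$, which saves a factor $\log R_X$ over previous methods even when $R_X=R_Y$. We prove lower bounds of $\Omega(K)$ columns for column-based algorithms and $\Omega(mK)$ bits for arbitrary randomized algorithms. A randomized variant meets the latter within a factor $O(\log(1/\varepsilon))$, apart from a term independent of $m$.

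**KEYWORDS:** Sliding window, Approximate matrix multiplication, Space complexity

## 1 INTRODUCTION

Products of paired data streams measure how two signals vary together, and often only the recent part of the streams is of interest. Yao et al. [14] formalized this task as AMM over sliding windows. Columns of $X$ and $Y$ arrive in pairs, and the product $X_WY_W^T$ of the last $N$ pairs must be approximated with spectral error $\varepsilon\|X_W\|_F\|Y_W\|_F$. Their model gives each input its own norm range, but their bounds use only $R=\max(R_X,R_Y)$. Later work reduced the space to $O(\varepsilon^{-1}\log R)$ columns and proved lower bounds in the same single parameter [12, 13].

The two ranges can be very different. For example, $X$ may contain heavy-tailed traffic volumes while $Y$ contains one-hot labels. This leads to a question that has no counterpart in covariance sketching: *if one input has well-behaved norms, must we still pay for the norms of the other?*

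For $X=Y$, unbounded norms force space linear in $N$ [10], so one might expect the larger range to decide the cost. We show that the cost is set by the geometric mean of the two logarithms, until it reaches a limit that depends only on the smaller range. Our contributions are the following.

- We give a deterministic algorithm, Geometric Mean AMM (GM-AMM), that stores $O(K)$ columns. Its amortized update time is $O(m/\varepsilon)$, the same as that of Co-occurring Directions on a stream without expiry.
- We give finite-precision versions in which the number of bits per coordinate does not depend on the norm ranges.
- We prove lower bounds that cover all three terms of $K$. The bit lower bound holds in every dimension, even for two scalar streams.

| Method | Stored columns | Amortized update time |
|---|---|---|
| EH-COD [14] | $\varepsilon^{-2}\log(\varepsilon NR)$ | $(m/\varepsilon)\log(\varepsilon NR)$ |
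| ML-SO-COD [12] | $\varepsilon^{-1}\log R$ | $(m/\varepsilon+\varepsilon^{-3})\log R$ |
| hDS-COD [13] | $\varepsilon^{-1}\log R$ | $(m/\varepsilon)\log R$ |
| AeroSketch [17] (randomized) | $\varepsilon^{-1}\log R$ | $(m/\varepsilon)\log m\log R$ |
| **GM-AMM** | $K$ | $m/\varepsilon$ |
| **GM-AMM**, $R_Y=O(1)$ | $\min\{\varepsilon^{-1}\sqrt{\log R},\ \varepsilon^{-2}\}$ | $m/\varepsilon$ |

Table 1: Asymptotic upper bounds as stated in each paper, for $R\ge2$.

**Paper Organization.** Sections 2 and 3 cover earlier work and definitions. Section 4 presents GM-AMM, and Section 5 adapts it to finite precision. Section 6 gives the lower bounds and Section 7 concludes. Proofs appear in the appendices.

## 2 RELATED WORKS

### 2.1 Approximate Matrix Multiplication

Frequent Directions (FD) [4, 8] approximates a covariance matrix by repeatedly shrinking its spectrum. Ye et al. [15] obtained an AMM algorithm by running FD on stacked column pairs, and we use a rescaled form of their reduction. Co-occurring Directions (COD) [9] shrinks the product directly, using $O(1/\varepsilon)$ columns and $O(m/\varepsilon)$ amortized time.

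Letting a sketch grow with its input in order to control the error is also a known idea. Wen et al. [11] apply it to FD, and Eslami et al. [3] apply it to frequency sketches. We need a particular growth rate, which is quadratic in the inserted mass.

### 2.2 Sliding Window Algorithms

Wei et al. [10] studied covariance sketches over windows, and Yao et al. [14] extended their frameworks to AMM. Yin et al. [16] reached $O(\varepsilon^{-1}\log R)$ columns for covariance by combining FD with the snapshots of Lee and Ting [7]. The works closest to ours [12, 13] carry this approach to AMM, and [17] accelerates it with randomized linear algebra. All of these snapshot methods maintain about $\log R$ sketches of size $1/\varepsilon$. A variant in [13] runs in $O(m/\varepsilon)$ time but is presented as a heuristic.

We take snapshots from this line of work. We take nested suffixes and their pruning from the smooth histograms of Braverman and Ostrovsky [1]. Our hard instances use geometrically decreasing groups, as in [2, 13, 16], but with a different rate for each input. The lower bounds in [12, 13] let both norms vary, so they are consistent with our upper bound.

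## 3 PRELIMINARIES

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A *list* is a sequence of vectors with nondecreasing integer *stamps*. Its *mass* is the sum of the squared norms of its vectors. For lists $U$ and $V$, define
$$\Gamma_s(U)=\sum_{u\in U:\ \mathrm{stamp}(u)\ge s}uu^T,\qquad d(U,V)=\max_s\|\Gamma_s(U)-\Gamma_s(V)\| .$$
The distance $d$ satisfies the triangle inequality and is subadditive under concatenation.

Running times count operations on reals. As usual in this area, an SVD of an $m\times f$ matrix is charged $O(mf^2)$.

### 3.2 Problem Setup

At time $t$ we receive $x_t\in\mathbb R^{m_x}$ and $y_t\in\mathbb R^{m_y}$ with $\|x_t\|^2\in[1,R_X]$ and $\|y_t\|^2\in[1,R_Y]$. Let $m=m_x+m_y$ and $0<\varepsilon\le1/8$. The matrices $X_W,Y_W$ contain the last $N$ pairs. Queries are made at times $t\ge N$, since COD handles earlier times.

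**Definition 3.1 ([9, 14]).** The pair $(A,B)$ is an *$\varepsilon$-correlation sketch* of $(X_W,Y_W)$ if
$$\|X_WY_W^T-AB^T\|\le\varepsilon\|X_W\|_F\|Y_W\|_F .$$

Fix $\varepsilon_0=1/\lceil2000/\varepsilon\rceil$; we do not optimize constants. Define
$$p_t=\lceil\|x_t\|\rceil,\qquad q_t=\lceil\|y_t\|\rceil,\qquad \omega_t=p_tq_t,\qquad z_t=\frac1{\sqrt2}\begin{bmatrix}\sqrt{q_t/p_t}\;x_t\\ \sqrt{p_t/q_t}\;y_t\end{bmatrix}.$$
We call $\omega_t$ the *weight* of column $t$, and give $z_t$ the stamp $t$. Then $\|z_t\|^2\le\omega_t$, and the upper right block of $2z_tz_t^T$ is $x_ty_t^T$.

### 3.3 Spectral Shrinkage

Let $F$ have $m$ rows, and let $\mu$ be the $\ell$-th largest eigenvalue of $FF^T$, with $\mu=0$ if $\ell>m$. The FD step $\mathrm{Shrink}(F,\ell)$ replaces each eigenvalue $\nu$ by $\max(\nu-\mu,0)$. It returns a factor $F'$ of the resulting matrix whose columns are nonzero and orthogonal. The next lemma is immediate from this definition.

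**Lemma 1 ([4, 8]).** *The matrix $F'$ has at most $\min(\ell,m)$ columns. The difference $\Delta=FF^T-F'F'^T$ satisfies $0\preceq\Delta\preceq\mu I$ and $\operatorname{tr}\Delta\ge\ell\mu$.*

## 4 APPROXIMATE MATRIX MULTIPLICATION WITH TWO NORM RANGES

We first build a sketch with fixed absolute error and variable size. We then combine such sketches into GM-AMM.

### 4.1 The Growing Snapshot Sketch

A Growing Snapshot (GS) sketch has a threshold $\theta>0$ and an integer base size $h\ge1$. It stores a residual $F$ with $FF^T\prec\theta I$ and a list $S$ of snapshots. Both are initially empty.

Vectors are inserted in order of their stamps. Each insertion comes with a bound $w$ on the mass inserted so far, including the new vector. These bounds must be nondecreasing and satisfy $\varepsilon_0w\le\theta$.

**Algorithm 1** GS insertion

**Input:** vector $z$, its stamp, and the mass bound $w$.

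1. Set $u\leftarrow(\theta I-FF^T)^{-1}z$ and $\gamma\leftarrow z^Tu$.
2. If $\gamma<1$, set $F\leftarrow[F,z]$.
3. Otherwise set $\hat u\leftarrow u/\|u\|$ and $F\leftarrow(I-\hat u\hat u^T)[F,z/\sqrt\gamma]$. Append $\sqrt\theta\,\hat u$ and $\sqrt{1-1/\gamma}\,z$ to $S$, both with the stamp of $z$.
4. Set $\ell\leftarrow\lceil\min\{h+w^2/(h\theta^2),\ 1/\varepsilon_0\}\rceil$.
5. If $F$ has at least $2\min(\ell,m)$ columns, set $F\leftarrow\mathrm{Shrink}(F,\ell)$.

Steps 1–3 use the secular equation for a rank-one update [5]. Exactly enough of $zz^T$ is added to create the eigenvalue $\theta$, so a snapshot is found without an SVD.

**Lemma 2.** *A GS sketch has the following properties.*

*(a) The list $S$ has mass at most $w$ and length at most $2w/\theta\le2/\varepsilon_0$. The sketch stores at most $4\ell$ columns.*

*(b) If $U$ is the list inserted so far, then $d(U,S)\le4\theta$.*

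*(c) Starting from a residual with $f$ columns, $n$ insertions with the same $w$ take $O(m\ell(n+f))$ time.*

The error in (b) does not depend on $h$, so we may choose $h$ solely to minimize space.

### 4.2 The GM-AMM Algorithm

#### 4.2.1 Algorithm Description

**Main Idea.** Divide the stream into epochs of $N$ columns. We keep one structure for the current epoch and the frozen structure of the previous one. Each structure answers suffix queries within its epoch.

Number the columns of an epoch from 1. After $t$ of them have arrived, define for $1\le s\le t+1$
$$a(s)=N+\sum_{j=s}^tp_j^2,\qquad b(s)=N+\sum_{j=s}^tq_j^2,\qquad w(s)=\sum_{j=s}^t\omega_j,\qquad\tau(s)=\sqrt{a(s)b(s)} .$$
These quantities are nonincreasing in $s$ and nondecreasing in $t$. Cauchy–Schwarz gives $w(s)\le\tau(s)$. Any window containing columns $s,\dots,t$ tolerates an error of order $\varepsilon\tau(s)$ on them.

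We keep at most a constant number of GS sketches for each scale of $\tau$. There can be about $\max(L_X,L_Y)$ scales, but Cauchy–Schwarz cannot be tight at many of them. We will show that the sum of $(w/\tau)^2$ over all scales is $O(\min(L_X,L_Y))$. The total size is therefore about
$$h\max(L_X,L_Y)+\frac{\min(L_X,L_Y)}{h\varepsilon^2},$$
and balancing the two terms gives the geometric mean.

The algorithm chooses $h$, and a buffer capacity $k$, from the data seen so far:
$$\lambda=1+\ln\frac{\min(a(1),b(1))}N,\qquad\Lambda=1+\ln\frac{\max(a(1),b(1))}N,$$
$$h=\left\lceil\frac{\sqrt{\lambda/\Lambda}}{\varepsilon_0}\right\rceil,\qquad k=\min\left\{\frac{\sqrt{\lambda\Lambda}}{\varepsilon_0},\ \frac\lambda{\varepsilon_0^2}\right\}.$$
Let $\theta(s)$ be the least number $2^j$, $j\in\mathbb Z$, that is at least $\varepsilon_0\tau(s)$. Call two indices $s<s'$ *close* if
$$\tau(s)\le2\tau(s'),\quad\text{or}\quad a(s)\le(1+\varepsilon_0^2)a(s'),\quad\text{or}\quad b(s)\le(1+\varepsilon_0^2)b(s').\tag{1}$$
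Under either of the last two conditions, the columns between $s$ and $s'$ can be ignored. This produces the third term of $K$.

**Update Algorithm.** The structure consists of a buffer and blocks with starts $s_1<\dots<s_r$. Block $i$ covers every column from $s_i$ to the last time the buffer was emptied. It stores a GS sketch and the values of $a(s_i),b(s_i),w(s_i)$ at that time.

For a run of buffered columns of total weight $w'$, its *digest* is obtained as follows. Insert the run into a fresh GS sketch with threshold $\varepsilon_0w'$, base size $1/\varepsilon_0$ and mass bound $w'$, and take the snapshots. By Lemma 2, the digest has at most $2/\varepsilon_0$ vectors, has mass at most $w'$, and is within distance $4\varepsilon_0w'$ of the run. An empty run has an empty digest.

**Algorithm 2** GM-AMM update

**Input:** the column pair at time $t$ of the epoch.

1. Append $(z_t,p_t,q_t)$ to the buffer and update $a(1),b(1),h,k$. Stop if the buffer has fewer than $k$ columns.
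2. Update the counters of the old blocks. Make each buffered index the start of a new block, and compute its counters.
3. Push all starts onto a stack in increasing order. After each push, while the first and third entries from the top are close, delete the second entry and its block.
4. Compute the digest $D$ of the buffer.
5. For each surviving old block $i$:
   - If $\theta(s_i)$ exceeds its threshold, replace its sketch by a fresh one with parameters $(\theta(s_i),h)$, and insert the snapshots of the replaced sketch.
   - Insert $D$.
6. For each surviving new block $i$, from newest to oldest, create a sketch with parameters $(\theta(s_i),h)$. Insert $z_{s_i},\dots,z_{s_{i+1}-1}$, followed by the snapshots of block $i+1$. The newest block receives only $z_t$.
7. Empty the buffer.

We call Steps 2–7 a *flush*. Insertions into block $i$ use the mass bound $w(s_i)$. This bound is valid by Lemma 2(a) and induction, and it satisfies $\varepsilon_0w(s_i)\le\theta(s_i)$.

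**Query Algorithm.** A window consists of at most two pieces, each a suffix of the received part of an epoch. We run Algorithm 3 on each piece and arrange all returned vectors as the columns of a matrix $V$. The output is given by $\begin{bmatrix}A\\B\end{bmatrix}=\sqrt2\,V$.

**Algorithm 3** Query for the suffix starting at $s$

1. Take the digest of the buffered columns with index at least $s$. If column $s$ is buffered, return this digest.
2. Let $i$ be the largest index with $s_i\le s$.
3. If $s=s_i$, or if the stored counters satisfy $\tau(s_i)\le2\tau(s_{i+1})$, return the digest and the snapshots of block $i$ with stamp at least $s$.
4. Otherwise return the digest and all snapshots of block $i+1$.

#### 4.2.2 Approximation Error Analysis

Errors come from creating blocks, replacing sketches, forming digests and ignoring columns at query time. Appendix B bounds each of these by $O(\varepsilon_0\tau)$.

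**Theorem 1.** *At every time $t\ge N$, GM-AMM returns an $\varepsilon$-correlation sketch of $(X_W,Y_W)$ with $O(1/\varepsilon)$ columns.*

#### 4.2.3 Complexity Analysis

The space bound rests on the following inequality of Hardy type.

**Lemma 3.** *After every flush,*
$$r\le6\min\{\Lambda,\ \lambda/\varepsilon_0^2\}\qquad\text{and}\qquad\sum_{i=1}^r\left(\frac{w(s_i)}{\tau(s_i)}\right)^2\le16\lambda .$$

It implies that the blocks hold $O(k)$ columns in total. A flush handles about $k$ arrivals but passes only $O(1/\varepsilon)$ vectors to each old block, which gives the time bound. Appendix C contains the proofs.

**Theorem 2.** *GM-AMM stores $O(K)$ columns and $O(mK)$ numbers in total. Its amortized update time is $O(m/\varepsilon)$, and a query takes $O(mK/\varepsilon)$ time.*

**Remark 1.** If $R_Y=O(1)$, the number of columns is $O(\varepsilon^{-2})$ with no upper bound on $\|x_t\|$. If $L_X$ and $L_Y$ are comparable, as in the datasets of [14], the space matches that of [12, 13] and the gain is in update time.

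## 5 ALGORITHMS FOR FINITE PRECISION

A bound on columns would mean little if each coordinate needed $\log R$ bits. We therefore count the bits kept between updates, allowing exact computation within an update. The bit lower bound of Section 6 holds in the same model.

The deterministic version rounds each block to a grid determined by its threshold. The randomized version also represents a long run of light columns by one weighted sample, like the sampler of Karnin et al. [6]. Each sketch is then rounded a number of times that does not depend on $N$. Appendix D gives the details.

**Theorem 3.** *An $\varepsilon$-correlation sketch can be maintained deterministically with*
$$O\big(K(m\log(N/\varepsilon)+\log R)\big)$$
*bits. For $0<\delta\le1/3$, there is also a randomized algorithm that always uses*
$$O\big(K(m\log(1/(\varepsilon\delta))+\log(NR))\big)$$
*bits and, for each fixed stream and query time, succeeds with probability at least $1-\delta$.*

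## 6 LOWER BOUNDS

An algorithm is *column-based* if it stores column pairs, along with arbitrary side information, subject to two rules. After an update, each stored $X$-column is a linear combination of the previously stored $X$-columns and the new $x_t$. At a query, each column of $A$ is a linear combination of the stored $X$-columns. Both COD and the algorithm of Section 4 are column-based.

**Theorem 4.** *Let $N\ge1$, $R_X,R_Y\ge1$ and $\varepsilon\le1/8$. Suppose that, for each fixed stream and query time, an algorithm returns an $\varepsilon$-correlation sketch with probability at least $2/3$.*

*(a) For all $m_x,m_y\ge1$, it uses $\Omega(mK)$ bits.*

*(b) If it is column-based and $\min(m_x,m_y)>K$, then on some stream it stores $\Omega(K)$ columns in expectation.*

Thus the column count of Theorem 2 is optimal up to a constant. For $\delta=1/3$ and $m\ge\log(NR)$, the randomized bound of Theorem 3 is optimal up to a factor $O(\log(1/\varepsilon))$.

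**Remark 2.** The saving depends on the form of the error in Definition 3.1. The stricter error $\varepsilon\sum_{t\in W}\|x_t\|\|y_t\|$ requires $\Omega(m\min\{N,(L_X+L_Y)/\varepsilon\})$ bits, as shown in Appendix E. Hence our bound cannot be obtained just by rescaling each pair to equal norms and invoking the guarantee of a covariance sketch.

## 7 CONCLUSION

We determined how the space for AMM over sliding windows depends on the norm range of each input. The optimal number of columns follows the geometric mean of the two logarithmic ranges, and eventually stops depending on the larger one. It is attained deterministically with the update time of COD.

Our results are theoretical, and we have not evaluated the algorithm experimentally. It remains open whether the factor $\log(1/\varepsilon)$ in the randomized bit bound can be removed.

## REFERENCES

[1] V. Braverman and R. Ostrovsky. 2007. Smooth histograms for sliding windows. In *FOCS*.

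[2] M. Datar, A. Gionis, P. Indyk, and R. Motwani. 2002. Maintaining stream statistics over sliding windows. *SIAM J. Comput.* 31, 6.

[3] N. Eslami, I. O. Bercea, R. Pagh, and N. Dayan. 2026. Sublime: Sublinear error & space for unbounded skewed streams. arXiv:2603.14190.

[4] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. 2016. Frequent directions: Simple and deterministic matrix sketching. *SIAM J. Comput.* 45, 5.

[5] G. H. Golub. 1973. Some modified matrix eigenvalue problems. *SIAM Review* 15, 2.

[6] Z. Karnin, K. Lang, and E. Liberty. 2016. Optimal quantile approximation in streams. In *FOCS*.

[7] L.-K. Lee and H. F. Ting. 2006. A simpler and more efficient deterministic scheme for finding frequent items over sliding windows. In *PODS*.

[8] E. Liberty. 2013. Simple and deterministic matrix sketching. In *KDD*.

[9] Y. Mroueh, E. Marcheret, and V. Goel. 2017. Co-occurring directions sketching for approximate matrix multiply. In *AISTATS*.

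[10] Z. Wei, X. Liu, F. Li, S. Shang, X. Du, and J.-R. Wen. 2016. Matrix sketching over sliding windows. In *SIGMOD*.

[11] D. Wen, H. Yin, X. Zhang, P. Zhao, L. Zhang, and Z. Wei. 2026. Revisiting matrix sketching in linear bandits: Achieving sublinear regret via dyadic block sketching. In *ICLR*. arXiv:2410.10258.

[12] H. Xian, Q. Guo, J. Zhang, and S. Wang. 2025. Optimal approximate matrix multiplication over sliding window. arXiv:2502.17940.

[13] Z. Yao, M. Chen, and C. Chen. 2025. Optimal approximate matrix multiplication over sliding windows. arXiv:2502.18830.

[14] Z. Yao, L. Li, M. Chen, X. Wei, and C. Chen. 2024. Approximate matrix multiplication over sliding windows. In *KDD*.

[15] Q. Ye, L. Luo, and Z. Zhang. 2016. Frequent direction algorithms for approximate matrix multiplication with applications in CCA. In *IJCAI*.

[16] H. Yin, D. Wen, J. Li, Z. Wei, X. Zhang, Z. Huang, and F. Li. 2024. Optimal matrix sketching over sliding windows. *PVLDB* 17, 9.

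[17] H. Yin, D. Wen, J. Li, Z. Wei, X. Zhang, P. Zhao, and Z.-H. Zhou. 2026. AeroSketch: Near-optimal time matrix sketch framework for persistent, sliding window, and distributed streams. *Proc. ACM Manag. Data* 4, 1. arXiv:2601.02019.

## A PROOF OF LEMMA 2

Let $C=FF^T\prec\theta I$ before an insertion. If $\gamma<1$, then $C+zz^T\prec\theta I$ by the Schur complement criterion.

If $\gamma\ge1$, put $C_1=C+zz^T/\gamma$. Then $C_1u=Cu+z=\theta u$. By interlacing, the second largest eigenvalue of $C_1$ is at most $\|C\|<\theta$. So $\theta$ is the largest eigenvalue and is simple. The residual after Step 3 is therefore $C_1-\theta\hat u\hat u^T\prec\theta I$.

Shrinkage preserves this invariant. In both cases the new residual $C'$ satisfies
$$C+zz^T=C'+\sum_{v\text{ new in }S}vv^T+\Delta,\tag{2}$$
where $\Delta$ is zero or is given by Lemma 1.

**(a)** Sum the traces in (2) over all insertions. The mass of $S$ plus the sum of all $\operatorname{tr}\Delta$ is at most $w$. Snapshots come in pairs, and each pair has mass at least $\theta$, so $|S|\le2w/\theta$. Since $w/\theta\le h+w^2/(h\theta^2)$ and $w/\theta\le1/\varepsilon_0$, we have $|S|\le2\ell$. Since $\ell$ never decreases, $F$ has at most $2\min(\ell,m)$ columns.

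**(b)** Let $\mu_j,\ell_j,w_j$ be the values at the $j$-th shrinkage, and put $T_j=\sum_{i\le j}\ell_i\mu_i$. The trace bound and Lemma 1 give $T_j\le w_j$. Hence
$$\mu_j=\frac{T_j-T_{j-1}}{\ell_j}\le\int_{T_{j-1}}^{T_j}\left(\frac1{h+v^2/(h\theta^2)}+\varepsilon_0\right)dv .$$
The first term integrates to $\pi\theta/2$ over $[0,\infty)$, for every $h$. Thus
$$\sum_j\mu_j\le\pi\theta/2+\varepsilon_0w\le(\pi/2+1)\theta .$$

Now sum (2) over the insertions with stamp at least $s$, which form a suffix of $U$. This gives
$$\Gamma_s(U)-\Gamma_s(S)=C_{\rm now}-C_{\rm before}+\sum\Delta .$$
Both residuals lie between $0$ and $\theta I$, so their difference has norm at most $\theta$. Therefore
$$d(U,S)\le(2+\pi/2)\theta<3.6\,\theta.\tag{3}$$

**(c)** Maintain $H=(\theta I-F^TF)^{-1}$. Then $u=(z+FHF^Tz)/\theta$.

After Step 2 or 3, the matrix $\theta I-F^TF$ differs from $\operatorname{diag}(H^{-1},\theta)$ by a matrix of rank at most 3. The new row and column contribute rank 2, and the projection contributes rank 1. The factors of this difference take $O(m\ell)$ time to compute. Both matrices are invertible, so the Woodbury identity updates $H$ in $O(\min(\ell,m)^2)$ time.

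A shrinkage costs $O(m\min(\ell,m)^2)$, leaves $H$ diagonal, and removes at least $\min(\ell,m)$ columns. At most $n+f$ columns are removed in total, which gives the bound. ∎

## B PROOF OF THEOREM 1

We first record the effect of pruning.

**Lemma 4.** *After a flush at time $t$, we have $s_1=1$ and $s_r=t$. Neighbouring starts are consecutive integers or are close. The starts $s_i$ and $s_{i+2}$ are never close. In particular,*
$$\tau(s_j)\le2^{-\lfloor(j-i)/2\rfloor}\,\tau(s_i)\qquad(j\ge i).\tag{4}$$

*Proof.* The first and last starts are never deleted. A new column adds the same amount to $a(s)$ and $a(s')$, so for $s<s'$ the ratio $a(s)/a(s')$ cannot increase. The same holds for $b$, and hence for $\tau$. Close indices therefore stay close.

New starts are consecutive integers following the previous last start. A deletion makes two starts neighbours only if they are close. This proves the claim about neighbours.

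When the loop following the push of a surviving start ends, that start is not close to the entry two places below it. The entries below it do not change for the rest of the scan. Thus $s_i$ and $s_{i+2}$ are not close, and (4) follows from (1). ∎

**Lemma 5.** *After a flush at time $t$, the snapshots of block $i$ are within distance $44\varepsilon_0\tau(s_i)$ of the list $z_{s_i},\dots,z_t$.*

*Proof.* Consider first the flush that creates the block, with indices and counters as they are then. Apply Lemma 2(b) to the new blocks from newest to oldest. The initial input of block $i$ differs from the true list by at most
$$\sum_{j>i}4\theta(s_j)\le8\varepsilon_0\tau(s_i)\sum_{n\ge1}2^{-\lfloor n/2\rfloor}=24\varepsilon_0\tau(s_i).$$
This bound remains valid as $\tau(s_i)$ grows.

The digests inserted later represent disjoint runs of columns. They add a distance of at most $4\varepsilon_0w(s_i)\le4\varepsilon_0\tau(s_i)$.

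Each successive sketch of the block receives the snapshots of its predecessor, followed by further digests. By Lemma 2(b) and the triangle inequality, each sketch adds at most four times its threshold. The thresholds are distinct powers of two, none larger than $\theta(s_i)$. Their total contribution is at most $8\theta(s_i)\le16\varepsilon_0\tau(s_i)$.

Adding the three bounds proves the lemma. ∎

Now consider Algorithm 3. We first bound the error on the flushed columns, using the counters at the last flush.

In Step 3 we have $\tau(s_i)\le2\tau(s)$, so Lemma 5 gives an error of at most $88\varepsilon_0\tau(s)$.

In Step 4 we have $s_i<s<s_{i+1}$. By Lemma 4 these two starts are close, and they must satisfy one of the last two conditions in (1). The ignored columns therefore have total weight
$$\sum_{s\le j<s_{i+1}}p_jq_j\le\sqrt{\big(a(s)-a(s_{i+1})\big)\big(b(s)-b(s_{i+1})\big)}\le\varepsilon_0\tau(s).$$
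With Lemma 5 for block $i+1$, the error is at most $45\varepsilon_0\tau(s)$.

Counters only grow after a flush, and the digest of the buffer adds at most $4\varepsilon_0\tau(s)$. So each piece of the window is approximated within $92\varepsilon_0\tau(s)$, where $\tau(s)$ now includes all columns of the piece. We use only the weaker bound $100\varepsilon_0\tau(s)$, leaving room for Appendix D.

Since $N\le\|X_W\|_F^2$ and $p_j\le2\|x_j\|$, we have $a(s)\le5\|X_W\|_F^2$. Similarly, $b(s)\le5\|Y_W\|_F^2$. Taking upper right blocks and summing over the two pieces,
$$\|X_WY_W^T-AB^T\|\le2\Big\|\sum_{j\in W}z_jz_j^T-VV^T\Big\|\le2000\varepsilon_0\|X_W\|_F\|Y_W\|_F\le\varepsilon\|X_W\|_F\|Y_W\|_F .$$
The output comes from at most two digests and two snapshot lists, so it has at most $8/\varepsilon_0$ columns. ∎

## C PROOFS OF LEMMA 3 AND THEOREM 2

**Proof of Lemma 3.** Put $s_{r+1}=t+1$, and write $a_i,b_i,w_i,\tau_i$ for the values at $s_i$. By symmetry, assume $b_1\le a_1$, so that $\ln(b_1/N)\le\lambda$.

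Lemma 4 gives $\tau_i>2\tau_{i+2}$ and $b_i>(1+\varepsilon_0^2)b_{i+2}$ whenever $i+2\le r$. Also $\tau_r,b_r\ge N$ and $\tau_1\le Ne^\Lambda$. Hence
$$r\le2+\frac{2\Lambda}{\ln2}\le6\Lambda,\qquad r\le2+\frac{2\lambda}{\ln(1+\varepsilon_0^2)}\le\frac{6\lambda}{\varepsilon_0^2}.$$

Let $c_j=\sqrt{1-b_{j+1}/b_j}$. Since $1-x\le\ln(1/x)$,
$$\sum_{j=1}^rc_j^2\le\sum_{j=1}^r\ln\frac{b_j}{b_{j+1}}=\ln\frac{b_1}N\le\lambda .$$
By Cauchy–Schwarz,
$$w_j-w_{j+1}\le\sqrt{(a_j-a_{j+1})(b_j-b_{j+1})}\le\tau_jc_j .$$
Summing over $j\ge i$ and using (4),
$$\frac{w_i}{\tau_i}\le\sum_{n\ge0}2^{-\lfloor n/2\rfloor}c_{i+n},$$
where $c_j=0$ for $j>r$. The coefficients sum to 4. The triangle inequality in $\ell_2$ now gives $\sum_i(w_i/\tau_i)^2\le16\sum_jc_j^2\le16\lambda$. ∎

**Space Complexity.** Fix a flush, and let $h_i$ be the base size of the sketch that block $i$ holds after it. We claim that $h/2\le h_i\le2h$.

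The value $\theta(s_i)$ has not changed since this sketch was created, so $\tau(s_i)$ has grown by a factor less than 2. Thus each of $a(s_i)$ and $b(s_i)$ has grown by a factor less than 4. The counters $a(1)\ge a(s_i)$ and $b(1)\ge b(s_i)$ received the same increments, so the same holds for them. Hence $\lambda$ and $\Lambda$ have each increased by at most $\ln4$. Both are at least 1, so $\lambda/\Lambda$ has changed by a factor of at most 4 in either direction. This proves the claim.

It follows that the size parameter of block $i$ satisfies
$$\ell_i\le3h+\frac2{h\varepsilon_0^2}\left(\frac{w_i}{\tau_i}\right)^2 .$$
By Lemma 3, $\sum_i\ell_i\le3rh+32\lambda/(h\varepsilon_0^2)$. There are two cases.

- If $\Lambda\le\lambda/\varepsilon_0^2$, then $k=\sqrt{\lambda\Lambda}/\varepsilon_0$, and $h$ lies between $\sqrt{\lambda/\Lambda}/\varepsilon_0$ and twice that value. So $rh\le12k$ and $\lambda/(h\varepsilon_0^2)\le k$.
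- Otherwise $h=1$, $k=\lambda/\varepsilon_0^2$ and $r\le6k$.

In both cases,
$$\sum_i\ell_i\le68k.\tag{5}$$

Since $a(1)\le5NR_X$ and $b(1)\le5NR_Y$, we have $\lambda\le3\min(L_X,L_Y)$ and $\Lambda\le3\max(L_X,L_Y)$. Thus $\min(k,N)=O(K)$.

Within an epoch, $k$ is nondecreasing and at least $1/\varepsilon_0$. The buffer therefore holds at most $\min(\lceil k\rceil,N)$ columns. A flush requires $k\le N$. By (5) and Lemma 2(a), the old sketches, the new sketches and the digest then hold $O(k)=O(K)$ columns. There are $O(K)$ counters and stamps, and each matrix $H$ has at most twice as many entries as its residual.

**Time Complexity.** A flush removes $\lceil k\rceil$ columns from the buffer. Steps 2 and 3 take $O(k)$ time. By Lemma 2(c), Step 4 takes $O(mk/\varepsilon_0)$ time.

An old block receives at most $4/\varepsilon_0$ vectors. Since $\ell_i\le1/\varepsilon_0$, it costs $O(m\ell_i/\varepsilon_0)$. A new block costs the same, plus $O(m/\varepsilon_0)$ for each buffered column it receives. Each buffered column goes to at most one new block.

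By (5), the flush costs $O(mk/\varepsilon_0)$, which is $O(m/\varepsilon)$ per arrival. A query computes at most two digests of $O(K)$ columns each, in $O(mK/\varepsilon)$ time. ∎

## D PROOF OF THEOREM 3

*Truncating* a vector to a grid means rounding each coordinate toward zero to a multiple of the grid step. This never increases the norm, and repeating it has no effect.

**Rounding the input.** Truncate $z_t$ with step $(\varepsilon_0/2)\sqrt{\omega_t/m}$. This preserves $\|z_t\|^2\le\omega_t$ and changes $z_tz_t^T$ by at most $\varepsilon_0\omega_t$. A suffix query incurs an additional error of at most $\varepsilon_0\tau(s)$.

**Rounding the blocks.** Suppose that each GS sketch is modified in at most $M$ flushes. Put $\eta=\varepsilon_0/(20M)$. After each such flush, multiply $F$ by $1-\eta$. Then truncate $F$ and the snapshots with step $\eta\sqrt{\theta\varepsilon_0/(2m)}$. The matrix $H$ is recomputed when needed.

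The residual has at most $2/\varepsilon_0$ columns, so truncation changes it by at most $\eta\sqrt\theta$ in Frobenius norm. The rounded residual $\tilde F$ thus satisfies
$$\|\tilde F\|<\sqrt\theta,\qquad\|\tilde F-F\|\le2\eta\sqrt\theta,\qquad\|\tilde F\tilde F^T-FF^T\|\le4\eta\theta .$$
The snapshots have mass at most $\theta/\varepsilon_0$, and their total rounding error has Frobenius norm at most $\eta\sqrt\theta$. So each $\Gamma_s(S)$ changes by at most $2\eta\theta/\sqrt{\varepsilon_0}$.

Rounding increases no trace, so the trace bounds in Appendix A still hold. The right side of (3) grows by at most $4M\eta\theta+2\eta\theta/\sqrt{\varepsilon_0}\le0.3\theta$. Hence Lemma 2(a) and (b) remain true, and so do Lemma 5 and the bound on columns.

**Counting bits.** Measured in grid steps, every stored column has integer coordinates with mean square at most $2/(\eta\varepsilon_0)^2$. An integer $n$ has a prefix-free code of length $O(\log(2+n^2))$. By concavity, a column takes $O(m\log(M/\varepsilon))$ bits.

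Counters and stamps are integers of size $O(NR)$. Base sizes are at most $1/\varepsilon_0$, and thresholds are determined by the counters. The total is
$$O\big(K(m\log(M/\varepsilon)+\log(NR))\big)\ \text{bits}.\tag{6}$$
Taking $M=N$ gives a suffix error of at most $93\varepsilon_0\tau(s)$, and proves the deterministic statement.

**Sampling.** Let $\kappa=\delta\varepsilon_0^2/2$. Give each block a pending group $G$ of columns, initially empty. The block stores only the total weight $w_G$ and one member $j$, with its vector and weight. This member is maintained by weighted reservoir sampling, so that $j$ is chosen with probability $\omega_j/w_G$. Different groups use independent randomness.

In Step 5 of Algorithm 2, replace the instruction to insert $D$ by the following rule, where $w_B$ is the weight of the buffer.

- If $w_G+w_B\le\kappa\tau(s_i)$, add the buffered columns to $G$.
- Otherwise insert $\sqrt{w_G/\omega_j}\,z_j$ with stamp $j$, provided that $G$ is nonempty. Then insert $D$ and empty $G$.

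The inserted sample has mass at most $w_G$. Thus all mass and size bounds hold for every outcome, with one additional column per block.

While a sketch has threshold $\theta$, each use of the second case accounts for columns of total weight more than $\kappa\theta/(2\varepsilon_0)$. These sets of columns are disjoint, and $w(s_i)\le\theta/\varepsilon_0$. Counting also the flush that creates the sketch, we may take $M=1+\lceil2/\kappa\rceil$. Then (6) gives the stated space.

It remains to bound the error. Fix a stream and a suffix query. The groups, the block $i$ used by the query, and the index $s'$ from which it is read depend only on the counters, so they are not random. The proof of Lemma 5 applies to the list in which each inserted group is replaced by its sample and the pending group is omitted. The omission costs at most $\kappa\tau(s_i)\le\varepsilon_0\tau(s_i)$.

For an inserted group, the random matrix $(w_G/\omega_j)z_jz_j^T\,\mathbf 1[j\ge s']$ has expectation $\sum_{j\in G,\,j\ge s'}z_jz_j^T$ and Frobenius norm at most $w_G$. By independence, the total sampling error $E$ satisfies
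$$\mathbb E\|E\|_F^2\le\sum_Gw_G^2\le\kappa\tau(s_i)w(s_i)\le\kappa\tau(s_i)^2 .$$
By Markov's inequality, $\|E\|\le\varepsilon_0\tau(s_i)$ except with probability $\delta/2$.

On this event, the constant 44 becomes 46 for the query, and the suffix error is at most $(92+4+1)\varepsilon_0\tau(s)\le100\varepsilon_0\tau(s)$. A union bound over the two pieces of the window completes the proof. ∎

## E PROOF OF THEOREM 4

Let $J=\max\{1,\lfloor K/300\rfloor\}$, so that $K/600\le J\le K\le N$. Put
$$n=\lfloor N/J\rfloor,\qquad\alpha=R_X^{1/J},\qquad\beta=R_Y^{1/J},\qquad\sigma_j=n(\alpha\beta)^{j/2}.$$
For unit vectors $u_j,v_j$ chosen below, group $j$ consists of $n$ copies of $(\alpha^{j/2}u_j,\ \beta^{j/2}v_j)$. The stream presents groups $J,J-1,\dots,1$ in this order, followed by copies of a fixed pair $(u_0,v_0)$ of unit vectors. All norms lie in the allowed ranges.

Let $W_j$ be the window that starts at the first column of group $j$. It ends at or after time $nJ$, and
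$$X_{W_j}Y_{W_j}^T=\sum_{i=1}^j\sigma_iu_iv_i^T+(N-jn)u_0v_0^T.\tag{7}$$

**Lemma 6.** *For $J/2<j\le J$, we have $\varepsilon\|X_{W_j}\|_F\|Y_{W_j}\|_F\le\sigma_j/4$.*

*Proof.* If $J=1$, the product of the two norms equals $\sigma_1$. Suppose that $J\ge2$, so that $J\le K/300$. Using $1/(1-e^{-x})\le1+1/x$, and reading $J/\ln R_X$ as infinite when $R_X=1$,
$$\sum_{i=1}^j\alpha^{i-j}\le\min\left\{J,\ 1+\frac J{\ln R_X}\right\}\le1+\frac{2J}{L_X}.$$
Also $\alpha^j\ge\sqrt{R_X}\ge L_X/2$, so $N\le2nJ\le n\alpha^j\cdot4J/L_X$. Therefore
$$\|X_{W_j}\|_F^2\le n\sum_{i=1}^j\alpha^i+N\le n\alpha^j\left(1+\frac{6J}{L_X}\right).\tag{8}$$
The same argument applies to $Y$. By the definition of $K$,
$$\frac{\varepsilon^2\|X_{W_j}\|_F^2\|Y_{W_j}\|_F^2}{\sigma_j^2}\le\varepsilon^2+\frac{12\varepsilon^2J}{\min(L_X,L_Y)}+\frac{36\varepsilon^2J^2}{L_XL_Y}\le\frac1{64}+\frac{12}{300}+\frac{36}{300^2}<\frac1{16}.\qquad∎$$

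**(a)** By symmetry, assume $m_x\ge m_y$. The Gilbert–Varshamov bound gives $Q\ge\max\{2,2^{m_x/2}\}$ sign vectors of length $m_x$ with pairwise Hamming distance more than $m_x/16$. After normalization, they are unit vectors at pairwise distance more than $1/2$. Draw $u_1,\dots,u_J$ independently and uniformly from this set, and let every $v_j$ equal $v_0$.

Let $\mathcal M$ be the memory at time $nJ$, and let $\rho$ be the random string of the algorithm. From $\mathcal M$ and $\rho$, we can continue the run on the fixed padding and obtain the answer for $W_j$.

Suppose that $j>J/2$ and that $u_1,\dots,u_{j-1}$ are known. Multiply the answer by $v_0$, subtract the known terms from (7), and divide by $\sigma_j$. By Lemma 6, with probability at least $2/3$ the result is within $1/4$ of $u_j$, and so identifies it. With $H_2$ denoting binary entropy, Fano's inequality gives
$$I(\mathcal M;u_j\mid u_1,\dots,u_{j-1},\rho)\ge\log_2Q-H_2(1/3)-\tfrac13\log_2(Q-1)=\Omega(\log Q).$$
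Summing over $j>J/2$ by the chain rule, $\mathcal M$ has entropy $\Omega(Jm_x)=\Omega(mK)$.

**(b)** Take $u_j=e_j$ and $v_j=e_j$ for $1\le j\le J$, and pad with $(e_{J+1},e_{J+1})$. Let $\Pi$ be the coordinate projection onto $e_1,\dots,e_J$. Let $P$ be the orthogonal projection onto the span of the vectors $\Pi x$, where $x$ ranges over the $X$-columns stored at time $nJ$.

All later inputs are annihilated by $\Pi$. Since the algorithm is column-based, the columns of $\Pi A$ lie in the range of $P$ at every later query.

If the answer for $W_j$ is correct and $j>J/2$, then (7) and Lemma 6 give $\|\Pi AB^Te_j/\sigma_j-e_j\|\le1/4$. Hence $\|Pe_j\|^2\ge15/16$. The number of stored columns is at least $\operatorname{tr}P$, and
$$\mathbb E\operatorname{tr}P\ge\sum_{j>J/2}\mathbb E\|Pe_j\|^2\ge\frac J2\cdot\frac23\cdot\frac{15}{16}=\Omega(K).\qquad∎$$

**Proof of Remark 2.** Put $L=(L_X+L_Y)/2=1+\ln\sqrt{R_XR_Y}$. Use the same stream with $J=\max\{1,\lfloor\min(N,L/\varepsilon)/300\rfloor\}$. The case $J=1$ is immediate. For $J\ge2$ and $j>J/2$, the calculation of (8) with $\sqrt{\alpha\beta}$ in place of $\alpha$ gives
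$$\varepsilon\sum_{t\in W_j}\|x_t\|\|y_t\|\le\varepsilon\sigma_j(1+6J/L)\le\sigma_j/4 .$$
The proof of (a) then yields $\Omega(mJ)$ bits. ∎
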